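# Steepness of decoding thresholds: a sphere packing law on the Gaussian channel and the exponent of typical set decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate how fast the error probability of a given code can fall below its own threshold. For every finite set of equiprobable signals on the Gaussian channel, we prove that the gap in decibels between the maximum likelihood error curve and the curve of Shannon's sphere packing exponent never decreases as the noise is reduced. This holds at every block length, without a power constraint. It gives sharp bounds, in terms of the rate, on the error exponent near the threshold and on the width in a Gaussian scaling law. On discrete memoryless channels with positive transition probabilities and distinct rows, an $N$ bit message forces a transition of width at least of order $N^{-1/2}$, whatever the block length. Finally, we consider typical set decoding on the binary symmetric channel, for linear codes with positive rate, linear minimum distance and a limiting conditional entropy. Whenever the threshold falls short of Shannon's limit, the lower exponent of the type II error vanishes exactly quadratically there. This covers all such codes with parity checks of bounded weight.

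---

Information theory (IT) and statistical physics (SP) describe a long error correcting code by the same two quantities. One is the noise level at which decoding breaks down, and the other is the speed at which errors disappear below that level. Kabashima, Nakamura and van Mourik [9] evaluated both for typical set decoding of Gallager's codes, using the replica method. For dense parity checks they found a threshold at Shannon's limit and an exponent that vanishes linearly. For sparse checks the threshold is lower, and the exponent near it is a maximum over the replica number. The maximizer tends to zero at the threshold, which suggests a quadratic law. Related predictions were obtained by the cavity method [14].

This Letter proves that a threshold below Shannon's limit brings such a softer transition for asymptotically good linear codes in general. It also shows that the steepness of a transition is limited by the length of the message. Our main result, Theorem 2, gives this limit in sharp form on the Gaussian channel.

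The existing IT bounds answer different questions. A large minimum distance forces a transition to be narrow [18]. Bounds in the opposite direction come from changing the law of the whole noise vector, or from comparing decoding regions with balls [10], and they do not involve the number of messages. The sphere packing bound [17] and the normal approximation [16] do involve it, but they restrict the position of an error curve. They leave room for a code with a poor threshold to catch up by falling more steeply. To our knowledge, this possibility has not been excluded before.

Throughout, a code $\mathcal X$ consists of $2^N\ge2$ words of length $M$. A uniformly chosen word $\boldsymbol x$ is sent through a memoryless channel and $\boldsymbol y$ is received. We write $P_e$ for the block error probability of maximum likelihood (ML) decoding. Logarithms are natural, rates are in nats, $h$ is the binary entropy and $D$ is the relative entropy.

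Let $P$ be the law of $(\boldsymbol x,\boldsymbol y)$, and let $Q$ be this law conditioned on an ML error. Then

$$
D(Q\|P)=-\ln P_e,\qquad I_Q(\boldsymbol x;\boldsymbol y)\le N\ln2. \tag{1}
$$

Conditioning on a decoding event is a familiar device [12, 19]. We add the fact that the optimality of the decoder restricts $Q$. If a symbol can be predicted from the earlier outputs, then an error cannot favour noise on that symbol. By (1), the total unpredictability is of order $N$.

We first carry this out for discrete channels. The argument resembles the bound of O'Donnell and Servedio on influences in terms of decision trees [15], with information in place of the number of queries.

**Theorem 1.** *Let $W_u(b|a)$, with $u$ in an interval, be a continuously differentiable family of channels on finite alphabets. Suppose that, for some $w,\Delta>0$,*

$$
W_u(b|a)\ge w,\qquad |\partial_uW_u(b|a)|\le1,\qquad \sum_b|W_u(b|a)-W_u(b|a')|\ge\Delta\quad(a\ne a').
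$$

*Then, for every code of any block length, $G(u)=\sqrt{-\ln P_e(u)}+\sqrt{N\ln2}$ satisfies*

$$
|\ln G(u)-\ln G(u')|\le\frac{4}{w^3\Delta}\,|u-u'|. \tag{2}
$$

In particular, reducing $P_e$ from $1/2$ to any smaller constant requires a change of $u$ of order at least $N^{-1/2}$. No amount of redundancy makes the transition narrower.

*Proof.* The function $P_e(u)$ is the minimum of finitely many continuously differentiable functions, one for each decoder. It is therefore locally Lipschitz, and almost everywhere its derivative is that of an optimal decoder held fixed. At such a point, $L=-\ln P_e$ satisfies

$$
-L'=\sum_{l=1}^M\mathbb E_Q\big[\partial_u\ln W(y_l|x_l)\big]. \tag{3}
$$

Fix $l$ and a past $(y_1,\dots,y_{l-1})$ of positive $Q$ probability. Write the conditional law of $(x_l,y_l)$ under $Q$ as $\pi_aV_a(b)$. Put $W_a=W(\cdot|a)$, $\bar V=\sum_a\pi_aV_a$ and

$$
D_l=\sum_a\pi_aD(V_a\|W_a),\qquad I_l=\sum_a\pi_aD(V_a\|\bar V),\qquad r_a=\pi_a\|V_a-W_a\|_1 .
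$$

The chain rule, convexity and (1) give

$$
\sum_l\mathbb E_QD_l\le L,\qquad \sum_l\mathbb E_QI_l\le N\ln 2. \tag{4}
$$

The function $\partial_u\ln W(\cdot|a)$ has mean zero under $W_a$ and is bounded by $1/w$. Given the past, the $l$th term of (3) is thus at most $\sum_ar_a/w$ in absolute value.

Set $e(a,b)=\pi_aV_a(b)/W_a(b)$. Up to a factor independent of $a$ and $b$, this is the probability that $x_l=a$, that the given past occurs, and that the decoder errs when its $l$th input is overwritten by $b$. An optimal decoder that receives $b$ cannot gain by overwriting it with $b'$. Hence

$$
\sum_aW_a(b)\,[e(a,b')-e(a,b)]\ge0\qquad\text{for all }b,b'. \tag{5}
$$

Let $o_a=\max_be(a,b)-\min_be(a,b)$. The mean of $e(a,\cdot)$ under $W_a$ is $\pi_a$, and its mean absolute deviation is $r_a$. Therefore $wo_a\le r_a\le o_a$.

Choose $a_*$ to minimize $\|W_a-\bar V\|_1$. Apply (5) with $b$ maximizing and $b'$ minimizing $e(a_*,\cdot)$. This gives $wo_{a_*}\le\sum_{a\ne a_*}o_a$. By the Cauchy–Schwarz and Pinsker inequalities,

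$$
\sum_ar_a\le\frac2{w^2}\sum_{a\ne a_*}r_a\le\frac2{w^2}\sqrt{1-\pi_{a_*}}\,\sqrt{2D_l}.
$$

Every $a\ne a_*$ has $\|W_a-\bar V\|_1\ge\Delta/2$. The triangle and Pinsker inequalities then give

$$
\frac\Delta2\sqrt{1-\pi_{a_*}}\le\Big(\sum_a\pi_a\|W_a-\bar V\|_1^2\Big)^{1/2}\le\sqrt{2D_l}+\sqrt{2I_l}.
$$

Given the past, the $l$th term of (3) is consequently bounded by $8(D_l+\sqrt{D_lI_l})/(w^3\Delta)$. Average over the past, sum over $l$, and use the Cauchy–Schwarz inequality and (4). The result is $|L'|\le8\sqrt L\,G/(w^3\Delta)$. Since $G'=L'/(2\sqrt L)$, integration proves (2). ∎

On the Gaussian channel, inequality (5) is replaced by an identity, and the calculation can be done without loss. Let $\mathcal X\subset\mathbb R^M$ and $\boldsymbol y=\boldsymbol x+\sigma\boldsymbol z$, where $\boldsymbol z$ is a standard Gaussian vector.

For a rate $R>0$, Shannon's limit for the signal to noise ratio (SNR) is $\kappa_0=e^{2R}-1$. The sphere packing exponent at an SNR $S\ge\kappa_0$ is given, in terms of a parameter $\kappa\ge\kappa_0$, by

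$$
S=\frac{(1+\kappa_0)\kappa^2}{\kappa_0(1+\kappa)},\qquad
\vartheta(\kappa)=S-\kappa=\frac{\kappa(\kappa-\kappa_0)}{\kappa_0(1+\kappa)},\qquad
E_{sp}(R,S)=\frac{\vartheta(\kappa)}2-\frac12\ln\frac{1+\kappa}{1+\kappa_0}. \tag{6}
$$

This is the formula of [17], whose auxiliary variable is $\sqrt{1+\kappa}$. The three functions increase strictly with $\kappa$, and both $\vartheta$ and $E_{sp}$ run from $0$ to $\infty$. Direct calculation gives

$$
\frac{\partial E_{sp}}{\partial\ln S}=\frac{\vartheta}2,\qquad
1+\frac{\vartheta\kappa}{\vartheta+\kappa}=\frac{1+\kappa}{1+\kappa_0},\qquad
E_{sp}(R,\kappa_0e^u)\sim\frac{\tanh R}{4}\,u^2\quad(u\downarrow0). \tag{7}
$$

We define the *equivalent SNR* $S_{eq}(\sigma^2)>\kappa_0$ of a code by

$$
P_e(\sigma^2)=\exp\big[-M\,E_{sp}(R,S_{eq}(\sigma^2))\big].
$$

The actual SNR is proportional to $\sigma^{-2}$. The gap of the code in decibels is therefore $-10\log_{10}[\sigma^2S_{eq}(\sigma^2)]$, up to an additive constant.

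**Theorem 2.** *For every $M\ge1$ and every $\mathcal X\subset\mathbb R^M$ with $2\le|\mathcal X|\le e^{MR}$, the product $\sigma^2S_{eq}(\sigma^2)$ is a nondecreasing function of $\sigma^2$.*

*Proof.* Put $E=-M^{-1}\ln P_e$. We must show that $d\ln S_{eq}/d\ln\sigma^{-2}\le1$. By rescaling $\mathcal X$, it suffices to do so at $\sigma=1$. All expectations and entropies in this proof refer to $Q$. Since the ML regions do not depend on $\sigma$,

$$
\frac{dE}{d\ln\sigma^{-2}}=\frac\Theta2,\qquad \Theta=\frac1M\mathbb E|\boldsymbol y-\boldsymbol x|^2-1 .
$$

There is nothing to prove if $\Theta\le0$. Otherwise define $\kappa_1>\kappa_0$ by $\vartheta(\kappa_1)=\Theta$. By (7) and the monotonicity of the functions in (6), it is enough to prove

$$
E\ge\frac\Theta2-\frac12\ln\frac{1+\kappa_1}{1+\kappa_0}. \tag{8}
$$

We begin with the consequence of optimality. Let $\varphi$ be the standard Gaussian density, and let $q(\boldsymbol x,\boldsymbol y)$ be the density of $Q$. Its output marginal is

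$$
q(\boldsymbol y)=\frac1{|\mathcal X|P_e}\Big[\sum_{\boldsymbol x}\varphi(\boldsymbol y-\boldsymbol x)-\max_{\boldsymbol x}\varphi(\boldsymbol y-\boldsymbol x)\Big].
$$

This function is Lipschitz, so the boundaries of the decoding regions contribute nothing to its weak gradient. Thus $\nabla q(\boldsymbol y)=\sum_{\boldsymbol x}(\boldsymbol x-\boldsymbol y)q(\boldsymbol x,\boldsymbol y)$.

For $\tau>1$, let $\boldsymbol y_\tau=\boldsymbol y+\sqrt{\tau-1}\,\boldsymbol z'$, where $\boldsymbol z'$ is an independent standard Gaussian vector. Denote its density by $q_\tau$. Differentiating either factor of the convolution gives

$$
\nabla\ln q_\tau(\boldsymbol y_\tau)=\mathbb E[\boldsymbol x-\boldsymbol y\,|\,\boldsymbol y_\tau],\qquad
(\tau-1)\nabla\ln q_\tau(\boldsymbol y_\tau)=\mathbb E[\boldsymbol y-\boldsymbol y_\tau\,|\,\boldsymbol y_\tau].
$$

With $\boldsymbol m=\mathbb E[\boldsymbol x|\boldsymbol y_\tau]$, the sum of these identities is

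$$
\tau\nabla\ln q_\tau(\boldsymbol y_\tau)=\boldsymbol m-\boldsymbol y_\tau. \tag{9}
$$

So Tweedie's formula [6] survives conditioning on an ML error, although the conditioned noise is neither Gaussian nor independent of the input.

Next, introduce

$$
\boldsymbol v=\tau\nabla\ln q_\tau(\boldsymbol y_\tau|\boldsymbol x)+\boldsymbol y_\tau-\boldsymbol x,\qquad
\nu=\frac1M\mathbb E|\boldsymbol v|^2,\qquad \chi=\frac1M\mathbb E|\boldsymbol x-\boldsymbol m|^2 .
$$

We have $\mathbb E|\boldsymbol y_\tau-\boldsymbol x|^2=M(\tau+\Theta)$, so integration by parts gives $\mathbb E[\boldsymbol v\cdot(\boldsymbol y_\tau-\boldsymbol x)]=M\Theta$. Equation (9) says that $\mathbb E[\boldsymbol v|\boldsymbol y_\tau]=0$. Hence $\mathbb E[\boldsymbol v\cdot(\boldsymbol m-\boldsymbol x)]=M\Theta$ as well, and

$$
\nu\chi\ge\Theta^2. \tag{10}
$$

Let $J_1=M^{-1}\mathbb E|\nabla\ln q_\tau(\boldsymbol y_\tau|\boldsymbol x)|^2$ and $J_0=M^{-1}\mathbb E|\nabla\ln q_\tau(\boldsymbol y_\tau)|^2$ be the Fisher informations per dimension. The same identities give

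$$
\tau^2J_1=\tau-\Theta+\nu,\qquad \tau^2J_0=\tau+\Theta-\chi. \tag{11}
$$

We use two classical facts [4, 5]. De Bruijn's identity states that the derivative in $\tau$ of the differential entropy is half the Fisher information. Stam's inequality implies that $1/J_0(\tau)-\tau$ is nondecreasing.

The conditional and unconditional densities of $\boldsymbol y$ are bounded and have finite second moments. Their differential entropies, written $\mathsf h$, are thus finite and continuous as $\tau\downarrow1$. As $\tau\to\infty$ they equal $\frac M2\ln(2\pi e\tau)+o(1)$. Integrating (11), with $s=1/\tau$, we obtain

$$
\frac{\mathsf h(\boldsymbol y|\boldsymbol x)}M=\frac12\ln(2\pi e)+\frac\Theta2-E_0,\qquad
\frac{\mathsf h(\boldsymbol y)}M=\frac12\ln(2\pi e)+\frac12\ln(1+\kappa),
$$

where $E_0$ and $\kappa>-1$ are now defined by

$$
E_0=\frac12\int_0^1\nu\,ds,\qquad \ln(1+\kappa)=\int_0^1(\chi-\Theta)\,ds .
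$$

After dropping the nonnegative relative entropy of the input marginals, the two relations in (1) yield

$$
E\ge E_0,\qquad R\ge\frac12\ln(1+\kappa)-\frac\Theta2+E_0. \tag{12}
$$

If $\kappa\le0$, then $\int_0^1\chi\,ds\le\Theta$. Inequality (10) and Jensen's inequality give $E_0\ge\Theta/2$, which implies (8).

Suppose that $\kappa>0$. We use a single crossing argument of the kind introduced in [8]. By (11),

$$
\chi(s)=\Theta+\frac{k(s)}{1+sk(s)},\qquad k=\frac1{J_0}-\tau>-\frac1s,
$$

and $k$ is nonincreasing in $s$. The function $\chi_*(s)=\Theta+\kappa/(1+s\kappa)$ has the same integral as $\chi$. The difference $\chi-\chi_*$ has the sign of $k-\kappa$, so it is nonnegative up to some point and nonpositive afterwards. Since $\chi_*^{-2}$ is increasing, it follows that $\int_0^1(\chi-\chi_*)\chi_*^{-2}\,ds\le0$.

Now use (10) and the tangent inequality $1/\chi\ge1/\chi_*-(\chi-\chi_*)/\chi_*^2$. They give

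$$
E_0\ge\frac12\int_0^1\frac{\Theta^2}{\chi_*}\,ds=\frac\Theta2-\frac12\ln\Big(1+\frac{\Theta\kappa}{\Theta+\kappa}\Big). \tag{13}
$$

Substitution in the second inequality of (12) yields

$$
e^{2R}\ge\frac{1+\kappa}{1+\Theta\kappa/(\Theta+\kappa)}=1+\frac{\kappa^2}{\Theta+\kappa+\Theta\kappa}.
$$

The right side increases strictly with $\kappa$, and by (7) it equals $e^{2R}$ at $\kappa_1$. Hence $\kappa\le\kappa_1$. The right side of (13) decreases with $\kappa$, and at $\kappa_1$ it equals the right side of (8). Since $E\ge E_0$, this proves (8). ∎

Embedding $\mathcal X$ in a space of higher dimension does not change $P_e$. Take $R=N\ln2/M$ and let the dimension grow. Then (6) gives $MS_{eq}/2\to(\sqrt{-\ln P_e}+\sqrt{N\ln2})^2$. Theorem 2 therefore has a form that involves only the message length:

$$
\sigma\Big(\sqrt{-\ln P_e(\sigma^2)}+\sqrt{N\ln2}\Big)\quad\text{is nondecreasing in }\sigma .
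$$

For long codes, the theorem moves Shannon's bound to the threshold of the code itself. It also bounds the width in a Gaussian scaling law, of the kind studied for iterative decoding in [2]. Below, $\Phi$ is the standard normal distribution function.

**Corollary 1.** *Consider codes on the Gaussian channel with $M\to\infty$ and $2\le|\mathcal X|\le e^{MR}$.*

*(a) Suppose that $P_e(\sigma_0^2)=e^{-o(M)}$ for every $\sigma_0>\sigma_c$. Then, for every $\sigma<\sigma_c$,*

$$
\limsup_{M\to\infty}-\frac1M\ln P_e(\sigma^2)\le E_{sp}\Big(R,\ (e^{2R}-1)\frac{\sigma_c^2}{\sigma^2}\Big). \tag{14}
$$

*(b) Suppose that, for some sequence $\sigma_M$ and some $\alpha>0$, one has $P_e(\sigma_M^2e^{-z/\sqrt M})\to\Phi(-z/\alpha)$ for all $z\ge0$. Then $\alpha^2\ge2\coth R$.*

*Proof.* In (a), $S_{eq}(\sigma_0^2)\to\kappa_0$. Theorem 2 gives $\limsup S_{eq}(\sigma^2)\le\kappa_0\sigma_0^2/\sigma^2$, and we let $\sigma_0\downarrow\sigma_c$.

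In (b), compare $z$ with $0$. Theorem 2 and the last formula of (7) give

$$
\sqrt{-\ln\Phi(-z/\alpha)}\le\sqrt{\ln2}+\frac z2\sqrt{\tanh R}.
$$

Divide by $z$ and let $z\to\infty$. ∎

Both bounds are sharp. Random spherical codes of power $\kappa_0\sigma_c^2$ attain (14) on an interval of $\sigma$ below $\sigma_c$, namely as long as $R$ is at least the critical rate [17]. Their normal approximation has $\alpha^2=2(\kappa_0+2)/\kappa_0=2\coth R$ [16, 17]. A code of power $\mathcal P$ always satisfies the hypothesis of (a) with $\sigma_c^2=\mathcal P/\kappa_0$, and then (14) is the classical sphere packing bound. For any code whose threshold falls short of this value, (14) is strictly stronger.

We now return to the problem of [9]. The channel is the binary symmetric channel (BSC) with flip probability $p<1/2$ and capacity $R_c(p)=\ln2-h(p)$. In spin variables, a linear code is a subgroup of $\{\pm1\}^M$ under componentwise multiplication, and $\boldsymbol y=\boldsymbol x\boldsymbol n$. The weight of a noise vector $\boldsymbol n$ is its number of entries $-1$.

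A noise vector is *typical* if its weight is within $\epsilon M$ of $pM$. The typical set decoder succeeds when the true noise is the only typical vector with the observed syndrome [1, 11]. An atypical noise, the type I error, has vanishing probability. A *type II error* occurs when $\boldsymbol n$ and $\boldsymbol n\boldsymbol c$ are both typical for some codeword $\boldsymbol c\ne\boldsymbol 1$. We write $P_{II}(p,\epsilon)$ for its probability and define the lower exponent

$$
\mathcal E(p)=\lim_{\epsilon\downarrow0}\ \liminf_{M\to\infty}-\frac1M\ln P_{II}(p,\epsilon).
$$

We call a sequence of binary linear codes with $M\to\infty$ a *good family* if it has three properties:

- its rate tends to some $R>0$;
- its minimum distance is at least $\delta M$ for some $\delta>0$;
- the limit $\bar H(p)=\lim H(\boldsymbol x|\boldsymbol y)/M$ exists for all $p\in[0,1/2]$.

The last property can always be obtained by passing to a subsequence. Indeed, $H(\boldsymbol x|\boldsymbol y)$ is nondecreasing in $p$, while $H(\boldsymbol x|\boldsymbol y)-Mh(p)=H(\boldsymbol x)-H(\boldsymbol y)$ is nonincreasing. The normalized entropies are thus equicontinuous, and $\bar H$ is continuous. Put $p_c=\max\{p:\bar H(p)=0\}$. Then $\delta/2\le p_c<1/2$ and $R\le R_c(p_c)$.

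**Theorem 3.** *The following hold for every good family.*

*(a) For $0<p<p_c$, one has $\mathcal E(p)\ge\frac12\delta^2(p_c-p)^2$. For $p_c<p<1/2$, one has $P_e\to1$. Thus $p_c$ is the threshold of both typical set and ML decoding.*

*(b) If $R<R_c(p_c)$, then there are $A<\infty$ and $p_1<p_c$, depending on the family, such that*

$$
\mathcal E(p)\le A\,(p_c-p)^2\qquad(p_1<p<p_c). \tag{15}
$$

Part (a) is essentially the threshold theorem of Tillich and Zémor [18], and we include a short proof in our notation. The new statement is (b). Its hypothesis cannot be dropped, since random linear codes reach Shannon's limit and have $\mathcal E(p)\ge R_c(p)-R$.

*Proof.* Give the sites independent uniform marks $\xi_l\in[0,1]$. Let $\boldsymbol y^t$ consist of the triples $(l,\xi_l,y_l)$ with $\xi_l>t$, so that a fraction $t$ of the outputs is erased. With $F=\frac12\ln[(1-p)/p]$, put

$$
\Lambda_t=-\ln P(\boldsymbol x|\boldsymbol y^t)=\ln\sum_{\boldsymbol c\in\mathcal X}\exp\Big[F\sum_{l:\,\xi_l>t}n_l(c_l-1)\Big].
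$$

Its mean is $H(\boldsymbol x|\boldsymbol y^t)$. Changing one of the independent pairs $(n_l,\xi_l)$ changes it by at most $4F$. The bounded differences inequality [13] gives, for either sign and $z>0$,

$$
\Pr\big[\pm(\Lambda_t-\mathbb E\Lambda_t)\ge zM\big]\le e^{-z^2M/(8F^2)}. \tag{16}
$$

For $p>p_c$, this implies $\mathbb Ee^{-\Lambda_0}\to0$. The ML success probability is at most $(\mathbb Ee^{-\Lambda_0})^{1/2}$, so $P_e\to1$.

Let $p<p_c$. A type II error provides a codeword whose support $U=\{l:c_l=-1\}$ satisfies $|U|\ge\delta M$ and $\sum_Un_l\le2\epsilon M$. Turn each $+1$ of $\boldsymbol n$ into $-1$ independently with probability $\beta=(p_c-p)/(1-p)$. This produces noise $\boldsymbol n'$ of level $p_c$, with $\mathbb E[n_l'|\boldsymbol n]=(1-\beta)n_l-\beta$.

Given the error, with probability at least $1/2$ for large $M$ we have $\sum_Un_l'\le(3\epsilon-\beta\delta)M$. Then $\Lambda_0\ge2F(\beta\delta-3\epsilon)M$, where $\Lambda_0$ and $F$ refer to $\boldsymbol n'$ and $p_c$. Since $\bar H(p_c)=0$, inequality (16) gives

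$$
P_{II}(p,\epsilon)\le2\exp\big[-(\beta\delta-4\epsilon)^2M/2\big]
$$

for small $\epsilon$ and large $M$. As $\beta\ge p_c-p$, part (a) follows.

For (b), we start from noise of level $p_c$ and redistribute it slightly, so that its weight decreases while the conditional entropy becomes extensive. From now on $\boldsymbol y$, $F$ and $R_c$ refer to $p_c$, and $\theta=1-2p_c=\tanh F$.

*Step 1: the posterior just beyond the threshold.* An input spin of mean $m$ conveys the information

$$
I(m)=\sum_{k\ge1}\frac{\theta^{2k}(1-m^{2k})}{2k(2k-1)}\ \ge\ R_c\,(1-m^2). \tag{17}
$$

Let $m_l(t)$ be the conditional mean of $x_l$ given $\boldsymbol y^t$ with site $l$ left out. Define

$$
q_M(t)=\frac1M\sum_l\mathbb E\,m_l(t)^2,\qquad j_M(t)=\frac1M\sum_l\mathbb E\,I(m_l(t)).
$$

The process $m_l(\cdot)$ is independent of $\xi_l$ and is a martingale as $t$ decreases. So $q_M$ is nonincreasing and, since $I$ is concave, $j_M$ is nondecreasing. Pass to a subsequence on which they converge pointwise to $q$ and $j$. This suffices for an upper bound on $\mathcal E$. Put $q_0=q(0+)$ and $j_0=j(0+)$.

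The conditional entropy is affine in the erasure probability of site $l$, with slope $\mathbb EI(m_l)$. This gives the usual area formula [3],

$$
H(\boldsymbol x|\boldsymbol y^t)=H(\boldsymbol x|\boldsymbol y)+M\int_0^tj_M(t')\,dt'\ \ge\ tj_0M-o(M). \tag{18}
$$

Taking $t=1$ and using (17) gives $R\ge j_0\ge R_c(1-q_0)$. The hypothesis of (b) therefore implies $q_0>0$.

We also need $j_0>0$. Fix $t>0$, and let $I_{p'}$ denote the function (17) for flip probability $p'$. Since $1-m^{2k}\le k(1-m^2)$, the ratio $I_{p'}(m)/I(m)$ tends to one uniformly on $(-1,1)$ as $p'\downarrow p_c$. Choose $p'>p_c$ with $I_{p'}\ge(1-t)I$.

Replace the partly erased channel by the BSC of level $p'$, one site at a time. Conditioning on the other outputs shows that no replacement decreases the mutual information. Hence $H(\boldsymbol x|\boldsymbol y^t)\ge\bar H(p')M-o(M)$, with $\bar H(p')>0$.

By (16), two independent samples from the posterior given $\boldsymbol y^t$ differ with probability tending to one. Their mean distance is then at least $(\delta-o(1))M$, and it is at most $(1-q_M(t))M/2$. Thus $1-q(t)\ge2\delta$, and (17) gives $j_0\ge2\delta R_c>0$.

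*Step 2: the sites differ in their sensitivity to noise.* Choose $\zeta\in(0,1/2)$ with $h(\zeta)<j_0$, and put $v=\zeta\theta^2q_0>0$. Let $\eta\in(0,1)$ satisfy $q(\eta)\ge q_0/2$, and let $B=\{l:\xi_l\le\eta\}$. For $l\in B$ define

$$
g_l=x_l\,f(m_l(\eta)),\qquad f(m)=2\operatorname{artanh}(\theta m).
$$

Note that $2\theta|m|\le|f(m)|\le2F$. Let $\bar g$ be the average of $g_l$ over $B$, and let $V=\sum_B(g_l-\bar g)^2$. We claim that

$$
\mathbb EV\ge v\eta M-o(M). \tag{19}
$$

We have $-\ln P(\boldsymbol x_B|\boldsymbol y^\eta)=\Lambda_\eta+\ln P(\boldsymbol x|\boldsymbol y^\eta,\boldsymbol x_B)$. The last term has mean absolute value at most $H(\boldsymbol x|\boldsymbol y)=o(M)$. By (16) and (18), with probability tending to one,

$$
P(\boldsymbol x_B|\boldsymbol y^\eta)\le e^{-\eta j_0M+o(M)}.
$$

The sign pattern of $(m_l(\eta))_{l\in B}$, with zeros counted as positive, is determined by $\boldsymbol y^\eta$. At most $2e^{h(\zeta)|B|}$ vectors lie within distance $\zeta|B|$ of this pattern or of its negative. Since $h(\zeta)<j_0$, the vector $\boldsymbol x_B$ is not among them, with probability tending to one.

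In that event, at least $\zeta|B|$ of the $g_l$ are nonnegative and at least $\zeta|B|$ are nonpositive. Hence $V\ge\zeta|B|\bar g^2$, and so $\sum_Bg_l^2=V+|B|\bar g^2\le2V/\zeta$. Since $\mathbb E\sum_Bg_l^2\ge4\theta^2\eta Mq_M(\eta)$, claim (19) follows.

*Step 3: modified noise that cannot be decoded.* Split $B$ into $B_0=\{l:\eta-M^{-1/2}<\xi_l\le\eta\}$ and $B_1=B\setminus B_0$. Let $\hat g$ be the average of $y_lf(m_l(\eta))/\theta$ over $B_0$, or zero if $B_0$ is empty. Given $\boldsymbol x$ and $\boldsymbol y^\eta$, the set $B_0$ is a random sample of about $\sqrt M$ sites of $B$, and $y_l/\theta$ has mean $x_l$. Thus $\hat g$ is bounded, and $\hat g-\bar g\to0$ in probability.

Put $b=v/(16F)$ and

$$
a_l=-\gamma\,(g_l-\hat g+b)\qquad(l\in B),
$$

where $\gamma>0$ is small enough that $|a_l|\le p_c/2$ always. Fix $0<t<\eta$ and let $T=\{l:\xi_l\le t\}$. For large $M$ this set is contained in $B_1$.

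Define a new output $\tilde{\boldsymbol y}$ as follows. Outside $T$ it equals $\boldsymbol y$. On $T$, each $x_l$ is flipped afresh with probability $p_c+a_l$. For $l\in T$, the number $a_l$ depends only on $x_l$ and $\boldsymbol y^t$. Given $\boldsymbol y^t$, the channel on $T$ is therefore memoryless, and

$$
H(\boldsymbol x|\tilde{\boldsymbol y})\ge H(\boldsymbol x|\boldsymbol y^t,\tilde{\boldsymbol y}_T)\ge H(\boldsymbol x|\boldsymbol y^t)-\mathbb E\sum_{l\in T}\tilde I_l. \tag{20}
$$

Here $\tilde I_l$ is the mutual information of $x_l$ and $\tilde y_l$, conditional on the value of $\boldsymbol y^t$.

Below, $c_1,c_2,c_3$ are positive constants depending only on $p_c$ and $v$. The conditional mean of $\tilde y_l$ is $\theta m_l(t)-2\mathbb E[x_la_l|\boldsymbol y^t]$, and $h'(p_c)=2F$. All the probabilities involved are bounded away from $0$ and $1$. Taylor's formula gives

$$
\tilde I_l\le I(m_l(t))-\mathbb E\big[a_l\{2F-x_lf(m_l(t))\}\,\big|\,\boldsymbol y^t\big]+c_1\gamma^2 .
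$$

Sum over $T$ and take expectations. The first term contributes $tMj_M(t)\le tMj_M(\eta)$. In the second term, replace $m_l(t)$ by $m_l(\eta)$. Since $f$ is Lipschitz and $m_l$ is a martingale, the resulting error is at most $c_2\gamma tM\sqrt{q_M(t)-q_M(\eta)}$.

Replacing $\hat g$ by $\bar g$ costs a further $o(M)$. Given $\boldsymbol x$ and $\boldsymbol y^\eta$, each site of $B$ belongs to $T$ with probability $t/\eta$. By (19), what remains of the second term is

$$
\frac{\gamma t}{\eta}\,\mathbb E\sum_{l\in B}(g_l-\bar g+b)(2F-g_l)
\le\frac{\gamma t}\eta\big(-\mathbb EV+4Fb\,\eta M\big)\le-\frac34\gamma vtM+o(M).
$$

We now fix the constants. First choose $\gamma$ so that also $c_1\gamma\le v/8$. Then choose $\eta$ so small that also

$$
j(\eta)-j_0\le\gamma v/8,\qquad c_2\sqrt{q_0-q(\eta)}\le v/8 .
$$

Neither choice depends on $t$. Equations (18) and (20) give, for every fixed $t\in(0,\eta)$,

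$$
H(\boldsymbol x|\tilde{\boldsymbol y})\ge\frac38\gamma vtM-o(M). \tag{21}
$$

*Step 4: the modification has quadratic cost.* Call a noise vector *paired* if another vector has the same weight and the same syndrome. If $\tilde{\boldsymbol n}=\boldsymbol x\tilde{\boldsymbol y}$ is not paired, then $\tilde{\boldsymbol y}$ and the weight of $\tilde{\boldsymbol n}$ determine $\boldsymbol x$. Hence

$$
H(\boldsymbol x|\tilde{\boldsymbol y})\le\ln[2(M+1)]+\Pr[\tilde{\boldsymbol n}\text{ is paired}]\,M\ln2 .
$$

By (21), the probability of being paired is bounded away from zero.

Condition on $(\boldsymbol x,B_0,B_1)$, but not on $T$. The noise outside $B_1$ has independent entries with flip probability $p_l=p_c$. Given these entries, those on $B_1$ are independent, with flip probabilities

$$
p_l=p_c+\frac{t}{\eta-M^{-1/2}}\,a_l .
$$

The conditional probability of $\tilde{\boldsymbol n}$ is the corresponding product of factors $p_l$ and $1-p_l$. By Chebyshev's inequality, its negative logarithm is $\sum_lh(p_l)+o(M)$, and the weight of $\tilde{\boldsymbol n}$ is $\sum_lp_l+o(M)$, both in probability.

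Put $p=p_c-\gamma bt$. Since $\hat g-\bar g\to0$, we have $\sum_lp_l=pM+o(M)$ in probability. Also, $p_l-p_c$ is of order $\gamma t/\eta$ on $\eta M+o(M)$ sites and vanishes elsewhere. Expanding $h$ about $p$ gives, with probability tending to one,

$$
\sum_lh(p_l)\ge M\Big[h(p)-\frac{c_3\gamma^2t^2}{\eta}\Big]-o(M)\ge M\big[h(p)-A(p_c-p)^2\big]-o(M),
$$

where $A=\max\{1,c_3/(\eta b^2)\}$.

For some value of $(\boldsymbol x,B_0,B_1)$, the paired vectors satisfying all these estimates have total conditional probability bounded away from zero. Each of them has conditional probability at most $\exp\{-M[h(p)-A(p_c-p)^2]+o(M)\}$. Consequently there are at least

$$
\exp\big\{M[h(p)-A(p_c-p)^2]-o(M)\big\} \tag{22}
$$

paired vectors of weight $pM+o(M)$. On the BSC of level $p$, each has probability $e^{-Mh(p)+o(M)}$ and causes a type II error, for any fixed $\epsilon$ and large $M$. As $t$ ranges over $(0,\eta)$, this proves (15) with $p_1=p_c-\gamma b\eta$. ∎

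The weight of the noise exceeds $p_cM$ with exponent $D(p_c\|p)$, the binary relative entropy. One might expect this event alone to determine the error exponent near the threshold. For good families, that can happen only at Shannon's limit.

**Corollary 2.** *For a good family with $R<R_c(p_c)$, there is $c>0$ such that, for all $p<p_c$ close enough to $p_c$,*

$$
\liminf_{M\to\infty}-\frac1M\ln P_e(p)\le(1-c)\,D(p_c\|p). \tag{23}
$$

*Both (15) and (23) hold for every good family defined by parity checks of weight at most a fixed $K$.*

*Proof.* An ML decoder based on the syndrome corrects at most one vector in each coset. It therefore fails on at least half of the paired vectors of each weight. Apply (22) at $p'=p_c-\lambda(p_c-p)$, where $0<\lambda\le1$. By convexity and Pinsker's inequality, the left side of (23) is at most

$$
D(p'\|p)+A\lambda^2(p_c-p)^2\le\Big(1-\lambda+\frac{A\lambda^2}2\Big)D(p_c\|p).
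$$

Take $\lambda=1/A$.

The last assertion follows from Gallager's argument [7]. Choose $M-N$ independent checks. At level $p_c$, each syndrome bit has entropy at most $h((1-\theta^K)/2)<\ln2$. Since the noise has conditional entropy $o(M)$ given the syndrome,

$$
0<h(p_c)\le\Big(1-\frac R{\ln2}\Big)h\Big(\frac{1-\theta^K}2\Big)<\ln2-R .
$$

This says that $R<R_c(p_c)$. ∎

As an example, take Gallager's codes with row weight $K=6$ and column weight $C=3$, the case examined numerically in [9]. A random such code has linear minimum distance with probability tending to one [7]. Every good family of these codes has a type II exponent of order exactly $(p_c-p)^2$. The same holds for all fixed $K>C\ge3$, so the linear law found for $K,C\to\infty$ fails near the threshold at every finite degree. On the Gaussian channel, a rate of one half bit gives $\coth R=3$. A scaling law as in Corollary 1 must then have $\alpha\ge\sqrt6$, whereas the fluctuation of the noise energy alone requires only $\alpha\ge\sqrt2$.

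To summarize, the number of messages limits the slope of an ML error curve as well as its position. On the Gaussian channel the limit is given by the sphere packing exponent, at every block length. On the BSC, every good family that misses Shannon's limit has the quadratic type II exponent that the replica analysis suggests for sparse codes. We have not determined the coefficient of this law. The constant $A$ depends on the family, and our proof does not verify the numerical values predicted in [9]. A sharp counterpart of Theorem 2 for the BSC remains to be found.

\* \* \*
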